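\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[Restricted invertibility at full rank]{On the restricted invertibility problem at full rank: sparse well conditioned bases under orthogonality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Restricted invertibility theorems produce well conditioned families of vectors at the price of a loss in rank. We ask instead for a full basis of the subspace of $\R^n$ defined by $k$ orthogonality constraints, made of vectors with few nonzero entries. Our main result is an exact threshold. With $k+2$ nonzero entries per vector, the condition number can always be bounded independently of $n$. With $k+1$, it may have to be as large as $\frac12\sqrt{n-k}$. We also show that $O(k/\epsilon^2)$ entries suffice for a basis which is orthonormal up to $\epsilon$, and that such a basis can be computed deterministically in polynomial time. Consequently, one matrix with polynomially many columns contains $n-1$ almost orthonormal columns near every hyperplane, whereas a random matrix needs exponentially many.
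\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a subspace of $\R^n$ of codimension $k$, with $1\le k<n$. This paper is about the quantity
\[
\kappa_d(E)=\inf_{Y\in\mathcal B_d(E)}\frac{\sigma_{\max}(Y)}{\sigma_{\min}(Y)}.
\]
Here $\mathcal B_d(E)$ is the set of $n\times(n-k)$ matrices whose columns form a basis of $E$ and are $d$-sparse, that is, have at most $d$ nonzero entries. In the absence of constraints, the canonical basis is both $1$-sparse and orthonormal. The index $\kappa_d(E)$ measures how much of these two properties can be kept when $k$ orthogonality constraints are imposed.

\subsection{The constrained restricted invertibility problem at full rank}

The model for all results on well conditioned subfamilies is the theorem of Bourgain and Tzafriri.

\begin{theo}[\cite{BT}]
There is an absolute constant $c>0$ such that every $p\times p$ matrix $X$ with unit columns has a column submatrix $X_I$ with $|I|\ge cp/\|X\|^2$ and $\sigma_{\min}(X_I)\ge c$.
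\end{theo}

Sharper and more general versions are proved in \cite{Ver,SS,NY,MSS}. Chr\'etien \cite{Chr} added the requirement that the selected columns lie near a given hyperplane. To treat the worst hyperplane, he introduced the index
\[
\gamma_{s,\rho}(X)=\sup_{\|v\|_2\le1}\ \inf\big\{\|X_I^tv\|_\infty:\ |I|=s,\ \sigma_{\min}(X_I)\ge\rho\big\},
\]
where $X\in\R^{n\times p}$ and $\inf\emptyset=+\infty$. He studied it for random $X$ and for $s$ smaller than $n$ by logarithmic factors.

Selection theorems have to give up part of the rank. For instance, the vectors $e_i-\one/n$ form a tight frame of the hyperplane $\one^\perp$, but any $n-1$ of them have smallest singular value $n^{-1/2}$. To reach $s=n-1$ in Chr\'etien's problem, one needs a small stock of vectors from which every hyperplane can draw a whole well conditioned basis. Sparse vectors are the natural candidates, and this leads to $\kappa_d(E)$.

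In numerical linear algebra, finding a sparse basis of $E$ is known as the null space problem \cite{CP,GH}. Three earlier constructions control the conditioning.
\begin{itemize}
\item Pivoting on a submatrix of maximal volume gives
\begin{equation}\label{pivot}
\kappa_{k+1}(E)\le\sqrt{1+k(n-k)};
\end{equation}
see \cite{GE,GTZ}. A generic $E$ contains no nonzero $k$-sparse vector, so $k+1$ is the first sparsity to consider.
\item Wavelet-like constructions \cite{ABCR} give orthonormal bases with $O(kn\log(2n/k))$ nonzero entries in total, but some of the vectors are dense. For exactly orthonormal bases, a logarithmic factor is necessary already when $k=1$ \cite{CS}.
\item The closest result that we know of is the sparsified Cholesky factorization of Lee, Peng and Spielman \cite{LPS}. The projection onto a hyperplane is a diagonally rescaled graph Laplacian. For $k=1$, their factorization therefore gives a basis with bounded condition number and $O(n)$ nonzero entries in total. It does not give a constant bound for each vector.
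\end{itemize}
In the present paper, we bound the condition number and the sparsity of every vector simultaneously, for all subspaces, with no dependence on $n$.

\subsection{Main results}

\begin{defi}
We write $\kappa_d(n,k)$ for the supremum of $\kappa_d(E)$ over all subspaces $E\subset\R^n$ of codimension $k$.
\end{defi}

This quantity is nonincreasing in $d$ and infinite for $d\le k$. Our first theorem finds the exact value of $d$ at which it becomes bounded in $n$. Throughout, $C$ and $c$ denote positive absolute constants.

\begin{theo}\label{threshold}
For all $1\le k<n$,
\[
\kappa_{k+1}(n,k)\ge\tfrac12\sqrt{n-k}
\qquad\text{and}\qquad
\kappa_{k+2}(n,k)\le(2k)^C.
\]
\end{theo}

In particular, every hyperplane, in every dimension, has a basis of $3$-sparse vectors whose condition number is bounded by an absolute constant. If a constant multiple of $k$ entries is allowed, the dependence on $k$ disappears too.

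\begin{theo}\label{isom}
Let $E\subset\R^n$ have codimension $k$, and let $\epsilon\in(0,1)$. There is a matrix $Y$ whose columns form a basis of $E$, have at most $7000\,k/\epsilon^2$ nonzero entries each, and satisfy
\[
1-\epsilon\le\sigma_{\min}(Y)\le\sigma_{\max}(Y)\le1+\epsilon.
\]
Given a basis of $E^\perp$, such a matrix can be computed deterministically with $n^{O(1)}$ arithmetic operations, comparisons and square roots.
\end{theo}

The linear dependence on $k$ is optimal. We do not determine the best power of $1/\epsilon$, which lies between $1$ and $2$ by Remark \ref{epsrem}.

Theorem \ref{isom} allows exact orthogonality constraints to be added to any restricted invertibility theorem, at the cost of one dimension per constraint.

\begin{cor}
Let $X_I$ be a matrix with $s>k$ columns, let $v_1,\dots,v_k$ be arbitrary vectors, and let $\epsilon\in(0,1)$. There is a matrix $Z$ with $s-k$ columns, all orthogonal to $v_1,\dots,v_k$ and each a combination of at most $7000\,k/\epsilon^2$ columns of $X_I$, such that
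\[
\sigma_{\min}(Z)\ge(1-\epsilon)\sigma_{\min}(X_I),\qquad
\sigma_{\max}(Z)\le(1+\epsilon)\sigma_{\max}(X_I).
\]
\end{cor}

\begin{proof}
The space $\{y\in\R^s: X_Iy\perp v_1,\dots,v_k\}$ contains a subspace of codimension $k$. Apply Theorem \ref{isom} to that subspace and set $Z=X_IY$.
\end{proof}

It also shows that a factor model can be whitened by a sparse square matrix, however strong its correlations are.

\begin{cor}
Let $\Sigma=\Delta+FF^t$, with $\Delta$ diagonal positive definite and $F\in\R^{n\times k}$, and let $\epsilon\in(0,1)$. There is an $n\times n$ matrix $T$, with at most $7000\,k/\epsilon^2$ nonzero entries per column, such that
$(1-\epsilon)^2I\preceq T^t\Sigma T\preceq(1+\epsilon)^2I$.
\end{cor}

\begin{proof}
Apply Theorem \ref{isom} to $\{(\Delta^{1/2}x,F^tx):x\in\R^n\}\subset\R^{n+k}$. The matrix $Y$ consists of two blocks $\Delta^{1/2}T$ and $F^tT$, and $Y^tY=T^t\Sigma T$.
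\end{proof}

Finally, at the largest meaningful value $s=n-1$, Chr\'etien's index exhibits an exponential gap between designed and random matrices.

\begin{cor}\label{index}
Let $n\ge2$, $\epsilon\in(0,1)$, $\rho=1-\epsilon$ and $K=(n/\epsilon)^{C/\epsilon^2}$.
\begin{enumerate}
\item For every $p\ge K$, some $X\in\R^{n\times p}$ with unit columns satisfies $\gamma_{n-1,\rho}(X)\le K/p$. The selected submatrices can also be required to have norm at most $1+\epsilon$.
\item Every $X\in\R^{n\times p}$ with unit columns satisfies $\gamma_{n-1,\rho}(X)\ge1/p$.
\item Let the columns of $X$ be i.i.d.\ and uniform on the unit sphere. If $\rho^2n\ge16$ and $p\le e^{\rho^4n/128}$, then $\gamma_{n-1,\rho}(X)=+\infty$ with probability at least $1-e^{-\rho^4n(n-1)/128}$.
\end{enumerate}
\end{cor}

We prove Theorem \ref{isom} first, since it is used for Theorem \ref{threshold}. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $x(j)$ for the $j$th entry of $x$, and $\R^S$ for the space of vectors supported on $S$.

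\section{Proof of Theorem \ref{isom}}

Let $V\in\R^{n\times k}$ have orthonormal columns spanning $E^\perp$. We assume that $n>7000\,k/\epsilon^2$, since otherwise any orthonormal basis of $E$ will do.

We will use the following lemma. It says that a matrix with short columns can be sparsified while $k$ linear functionals are preserved exactly.

\begin{lemm}\label{sparsify}
Let $M\in\R^{m\times N}$ have columns of norm at most $\alpha$. Let $V\in\R^{m\times k}$ have orthonormal columns, where $k=0$ is allowed, and let $d\ge1$ be an integer. There is a matrix $\tilde M$ with $(d+4k)$-sparse columns such that
\[
V^t\tilde M=V^tM,\qquad \|\tilde M-M\|^2\le\frac{18\,\alpha^2(m+N)}{d}.
\]
It can be computed deterministically in time polynomial in $m$, $N$ and $d$.
\end{lemm}

\begin{proof}
See the Appendix.
\end{proof}

The lemma does not apply usefully to the projection $VV^t$, because some of its columns may be long. We first construct a basis in which this does not happen.

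\subsection{Constructing sparse vectors inside $E$}

Partition $\{1,\dots,n\}$ into blocks $B$ with $2k\le|B|<4k$. In each $\R^B$, choose an orthonormal basis whose first $|B|-k$ vectors lie in $E$, and call those vectors \emph{free}. Together, these bases form an orthonormal basis $\mathcal F$ of $\R^n$. Its vectors are $4k$-sparse, and at least $n/2$ of them are free.

Let $W\in\R^{n\times k}$ consist of $k$ free vectors from the first block. Then $V^tW=0$, and every vector in the range of $W$ is $4k$-sparse. At least $n/2-k\ge n/4$ free vectors remain.

\subsection{Spreading the heavy vectors}

For $f\in\mathcal F$, put $\tau(f)=\|V^tf\|_2^2$. Then $\sum_f\tau(f)=k$. Call $f$ \emph{heavy} if $\tau(f)>16k/n$. For such an $f$, let $r=r(f)\ge1$ be the least integer with $2^{-r}\tau(f)\le16k/n$. By minimality, $2^{r+1}<n\tau(f)/(4k)$, and hence
\[
\sum_{f\text{ heavy}}2^{r(f)+1}<\frac n4 .
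\]
We can therefore assign to each heavy $f$ a \emph{chain} of sets $L_1,\dots,L_r$ of remaining free vectors, with $|L_l|=2^l$, without using any vector twice.

Fix a heavy $f$. Set $w_l=2^{-l/2}\sum_{g\in L_l}g$ for $l\le r$, and $w_{r+1}=f$. We shift these orthonormal vectors by one step, as in Hilbert's hotel. Precisely, we replace $f$ and the vectors of its chain by
\begin{equation}\label{chain}
w_1\qquad\text{and}\qquad u_g=g+2^{-l/2}(w_{l+1}-w_l)\quad(g\in L_l,\ 1\le l\le r).
\end{equation}
On the span of the chain, the linear map $g\mapsto u_g$ sends each $w_l$ to $w_{l+1}$ and fixes the vectors orthogonal to $w_1,\dots,w_r$. It is thus an isometry whose range is orthogonal to $w_1$. Hence \eqref{chain} is an orthonormal basis of the span of $f$ and its chain. All of its vectors lie in $E$, except the $u_g$ with $g\in L_r$, which satisfy $V^tu_g=2^{-r/2}V^tf$.

Make this replacement in $\mathcal F$ for every heavy $f$, and discard the columns of $W$. We obtain a matrix $U\in\R^{n\times(n-k)}$ with
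\begin{equation}\label{flat}
U^tU=I,\qquad W^tU=0,\qquad \|V^tu\|_2^2\le\frac{16k}{n}\ \text{ for every column $u$ of $U$.}
\end{equation}

\subsection{An orthonormal basis of $E$}

Apply to $U$ the block Householder reflection that exchanges $V$ and $W$. The result is
\[
Y_0=U-VV^tU+WV^tU.
\]
We have $V^tY_0=0$. Moreover, $W^t(I-VV^t)U=0$, so that
\[
Y_0^tY_0=U^t(I-VV^t)U+U^tVV^tU=I.
\]
Thus the columns of $Y_0$ form an orthonormal basis of $E$.

\subsection{Extracting a sparse basis from $Y_0$}

The columns of $WV^tU$ are already $4k$-sparse. We treat the other two terms separately.

{\bf Step 1: The matrix $VV^tU$}. By \eqref{flat}, Lemma \ref{sparsify} applies to $M=VV^tU$ with $\alpha^2=16k/n$ and $m+N\le2n$. Take $d=\lceil2304\,k/\epsilon^2\rceil$. We get a matrix $\tilde M$ with $(d+4k)$-sparse columns such that
\begin{equation}\label{step1}
V^t\tilde M=V^tU,\qquad\|\tilde M-VV^tU\|^2\le\frac{576\,k}{d}\le\frac{\epsilon^2}{4}.
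\end{equation}

{\bf Step 2: The matrix $U$}. Fix a chain and put $L_{r+1}=\emptyset$. For $g\in L_l$, we have
\[
u_g=\begin{cases}
g+h_l, & h_l=2^{-l/2}(w_{l+1}-w_l),\quad\text{if } l<r,\\
g+2^{-r/2}f+h_r, & h_r=-2^{-r/2}w_r,\quad\text{if } l=r.
\end{cases}
\]
The vector $h_l$ lies in the span of $L_l\cup L_{l+1}$, and $\|h_l\|_2^2\le2^{1-l}$.

Consider the matrix with $2^l$ columns equal to $h_l$, written in the orthonormal system $L_l\cup L_{l+1}$. It has at most $3\cdot2^l$ rows. Apply Lemma \ref{sparsify} to it, with no constraints and with sparsity $d'=\lceil1152/\epsilon^2\rceil$. Each copy of $h_l$ is replaced by a combination of at most $d'$ free vectors. The error matrix $Z_{f,l}$ satisfies $\|Z_{f,l}\|^2\le144/d'$, and its range lies in the span of $L_l\cup L_{l+1}$.

Let $\tilde U$ be obtained from $U$ by making all these replacements. The errors $Z_{f,l}$ occupy disjoint sets of columns, and each free vector belongs to at most two of the sets $L_l\cup L_{l+1}$. Since free vectors lie in $E$, we get
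\begin{equation}\label{step2}
V^t\tilde U=V^tU,\qquad
\|\tilde U-U\|^2=\Big\|\sum_{f,l}Z_{f,l}Z_{f,l}^t\Big\|\le\frac{288}{d'}\le\frac{\epsilon^2}{4}.
\end{equation}
Each column of $\tilde U$ is a combination of at most $d'+2$ vectors of $\mathcal F$.

{\bf Step 3: Conclusion}. Set $Y=\tilde U-\tilde M+WV^tU$. By \eqref{step1} and \eqref{step2}, we have $V^tY=0$ and $\|Y-Y_0\|\le\epsilon$. The singular values of $Y$ therefore lie in $[1-\epsilon,1+\epsilon]$, and its $n-k$ columns form a basis of $E$. The number of nonzero entries in a column is at most
\[
4k(d'+2)+(d+4k)+4k\le\frac{6912\,k}{\epsilon^2}+20k+1\le\frac{7000\,k}{\epsilon^2}.
\]
The construction uses only Gram--Schmidt orthogonalization and at most $n$ applications of Lemma \ref{sparsify}, with $d,d'\le n$. It thus runs in polynomial time. \qed

\section{Proof of Theorem \ref{threshold}}

Write $E=\ker V^t$, where $V\in\R^{n\times k}$ has rank $k$ and rows $v_1,\dots,v_n\in\R^k$. The columns of $V$ are no longer assumed orthonormal. In this section, $a\lesssim b$ means $a\le(2k)^Cb$.

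Call a matrix $Y$ with $\dim E$ columns in $E$ a \emph{good basis} if $\|Y\|\lesssim1$ and every $x\in E$ can be written as $Yc$ with $\|c\|_2\lesssim\|x\|_2$. For the upper bound, we must find a good basis with $(k+2)$-sparse columns.

The plan is to cut the vectors given by Theorem \ref{isom} into pieces, and to tie the pieces together with auxiliary coordinates. This resembles matrix stretching \cite{Grc}. The difference is that we cannot create new coordinates, and every piece must lie in $E$.

A \emph{maximal basis} of a finite family of vectors is a subfamily which is a basis of their span and has maximal volume. By Cramer's rule, every vector of the family has coefficients of modulus at most $1$ in a maximal basis. This is the fact behind \eqref{pivot}.

\subsection{Removing the negligible coordinates}

Let $\theta=1/(2k)$. A \emph{junction} is a $(k+2)$-sparse vector $g\in E$ with $\|g\|_\infty\le2$ which has at least three entries of modulus at least $\theta$. Fix an inclusion-maximal family $\mathcal G$ of junctions with disjoint supports. Let $R_0$ be the set of coordinates outside these supports, so that no junction is supported in $R_0$.

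For $i\ge1$, let $T_i$ index a maximal basis of $(v_j)_{j\in R_{i-1}}$, and let $R_i=R_{i-1}\setminus T_i$. We stop when no nonzero vector is left. For $j\in R_i$, write
\[
v_j=\sum_{l\in T_i}\beta_{lj}v_l,\qquad|\beta_{lj}|\le1.
\]
If $|R_i|\ge2$, then all these coefficients have modulus less than $\theta$. Indeed, suppose that $|\beta_{l_0j}|\ge\theta$, and take $j'\in R_i\setminus\{j\}$. For one choice of sign, the vector
\[
e_j\pm e_{j'}-\sum_{l\in T_i}(\beta_{lj}\pm\beta_{lj'})e_l
\]
has entries of modulus at least $\theta$ at $j$, $j'$ and $l_0$. It would then be a junction supported in $R_0$.

Since $k\theta=1/2$, it follows by induction that, for $j\in T_{i+1}$, the coefficients of $v_j$ in the basis $T_1$ have $\ell_1$-norm at most $2^{-i}$. There is at most one exception, namely a last element with $R_i=\{j\}$, and for it the $\ell_1$-norm is at most $k$.

Expanding each $v_j$, $j\in R_1$, in the basis $T_1$ gives a $(k+1)$-sparse vector $z_j\in E\cap(e_j+\R^{T_1})$. By the above,
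\[
\sum_{j\in R_1}\|z_j-e_j\|_2^2\le k^2+k\sum_{i\ge1}4^{-i}\le2k^2 .
\]
So the matrix with columns $z_j$ has norm $\lesssim1$. Let $S$ be the complement of $R_1$. For $x\in E$, the vector $x-\sum_{j\in R_1}x(j)z_j$ lies in $E\cap\R^S$ and has norm $\lesssim\|x\|_2$. Hence any good basis of $E\cap\R^S$, together with the $z_j$, is a good basis of $E$.

The vectors $(v_j)_{j\in S}$ still span $\R^k$, and $S$ consists of $T_1$ and the supports of the junctions in $\mathcal G$. Replacing $\R^n$ by $\R^S$, we may therefore assume that
\begin{equation}\label{many}
n\le(k+2)|\mathcal G|+k.
\end{equation}

\subsection{Constructing a core}

Put $D=28000\,k$ and $m=\lfloor|\mathcal G|/D\rfloor$. By \eqref{many}, $n\lesssim m+1$. If $m<2k$, then $n\lesssim1$, and \eqref{pivot} provides a good basis. So assume that $m\ge2k$.

Choose a set $A$ of $m$ coordinates which maximizes the determinant of $S_A=\sum_{l\in A}v_lv_l^t$, and let $F$ be its complement. We use the standard maximal volume estimate (see e.g.\ \cite{MO})
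\begin{equation}\label{maxvol}
v_j^tS_A^{-1}v_j\le\frac{k}{m+1-k}\le\frac{2k}{m}\qquad(j\in F).
\end{equation}
To check it, put $\lambda_l=v_l^t(S_A+v_jv_j^t)^{-1}v_l$ for $l\in A\cup\{j\}$. These numbers sum to $k$, and deleting $l$ from $A\cup\{j\}$ multiplies the determinant by $1-\lambda_l$. By maximality, $\lambda_j$ is the smallest of them, so $\lambda_j\le k/(m+1)$. It remains to note that $v_j^tS_A^{-1}v_j=\lambda_j/(1-\lambda_j)$.

Let $V_A$ and $V_F$ be the row submatrices of $V$. By \eqref{maxvol}, the columns of $M=V_AS_A^{-1}V_F^t$ have squared norm at most $2k/m$. In particular, $\|M\|^2\le2kn/m\lesssim1$. Apply Lemma \ref{sparsify} to $M$, with $d=1$ and with constraint matrix $V_AS_A^{-1/2}$. We obtain $(4k+1)$-sparse vectors $b_j\in\R^A$, $j\in F$, which satisfy
\begin{equation}\label{bj}
V^tb_j=V^te_j
\end{equation}
and form a matrix of norm $\lesssim1$.

Next, apply Theorem \ref{isom} to $E\cap\R^A$, with $\epsilon=1/2$. This gives a basis $x_1,\dots,x_{m-k}$ of $E\cap\R^A$, made of $D$-sparse vectors, with singular values in $[1/2,3/2]$. The norm of a row of a matrix is at most its operator norm, so
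\begin{equation}\label{rows}
\sum_a x_a(l)^2+\sum_{j\in F}b_j(l)^2\lesssim1\qquad(l\in A).
\end{equation}

\subsection{Splitting the core vectors along trees}

At most $m$ junctions of $\mathcal G$ meet $A$. Since $|\mathcal G|\ge mD$, we can give each $x_a$ its own $D-2$ junctions supported in $F$.

Fix $a$. Let $g_1,\dots,g_{D-2}$ be its junctions, let $F_a$ be the union of their supports, and put $g=\sum_ig_i$. In each $g_i$, mark three coordinates of modulus at least $\theta$, and call them \emph{ports}. For $1\le i<D-2$, pair a port of $g_i$ with a port of $g_{i+1}$, using no port twice. This leaves $3(D-2)-2(D-3)=D$ ports unpaired. We can thus write $x_a=\sum_ju_j$, where $j$ runs over the unpaired ports and each $u_j$ is either zero or of the form $x_a(l)e_l$.

The \emph{group} $a$ consists of the following vectors:
\begin{itemize}
\item the junctions $g_1,\dots,g_{D-2}$;
\item a \emph{link} $-g(j)e_j-g(j')e_{j'}$ for each pair of ports $\{j,j'\}$;
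\item a \emph{leaf} $u_j-g(j)e_j$ for each unpaired port $j$;
\item a \emph{pin} $e_j$ for each $j\in F_a$ that is not a port.
\end{itemize}
Each port lies in the support of exactly two of these vectors, and their entries there are opposite. Viewing the ports as edges, the junctions, links and leaves are the vertices of a tree. In particular, the group has $|F_a|+1$ vectors. Moreover,
\begin{equation}\label{sum}
\sum\text{junctions}+\sum\text{links}+\sum\text{leaves}-\sum_{e_j\text{ pin}}g(j)e_j=x_a.
\end{equation}
Each $j\in F$ that lies in none of these sets $F_a$ forms a further group. For such a group we set $F_a=\{j\}$ and $x_a=0$, and its only vector is the pin $e_j$.

The sets $F_a$ now partition $F$, and $|F_a|\lesssim1$. The total number of vectors is $|F|+m-k=n-k$.

\subsection{Restoring the constraints}

Links, leaves and pins are $2$-sparse, but need not lie in $E$. We correct them on $k$ further coordinates, which are the same for the whole group.

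Taking absolute values entrywise, put
\[
\omega_a=|x_a|+\sum_{j\in F_a}|b_j|\in\R^A.
\]
Then $|\supp\omega_a|\lesssim1$. By \eqref{rows} and the Cauchy--Schwarz inequality,
\begin{equation}\label{omega}
\sum_a\omega_a(l)^2\lesssim1\qquad(l\in A).
\end{equation}
Let $P_a$ index a maximal basis of the family $(\omega_a(l)v_l)_{l\in\supp\omega_a}$, so that $|P_a|\le k$. For $y$ in the span of this family, let $\Gamma_ay$ be the unique vector of $\R^{P_a}$ with $V^t\Gamma_ay=y$. The map $\Gamma_a$ is linear. Since coefficients in a maximal basis are bounded by $1$,
\begin{equation}\label{dom}
|u|\le2\omega_a\quad\Longrightarrow\quad|\Gamma_aV^tu|\le2\,|\supp\omega_a|\ \omega_a ,
\end{equation}
where the inequalities hold entrywise.

Let $q$ be a link, a leaf or a pin of the group $a$. In the formula for $q$, replace each $e_j$ with $j\in F_a$ by $b_j$. The resulting vector $u$ satisfies $|u|\le2\omega_a$, and $V^tu=V^tq$ by \eqref{bj}. So we may define
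\[
\hat q=q-\Gamma_aV^tq .
\]
This vector lies in $E$, is $(k+2)$-sparse, and agrees with $q$ on $F$. By \eqref{dom}, $|\hat q(l)|\lesssim\omega_a(l)$ for all $l\in A$. For a junction, the same formula gives $\hat q=q$.

Let $Y$ be the matrix of all the $n-k$ vectors $\hat q$. We show that it is a good basis.

{\bf Step 1: The norm of $Y$}. Since the columns are $(k+2)$-sparse, the Cauchy--Schwarz inequality gives
\[
\|Y^tx\|_2^2\le(k+2)\sum_lx(l)^2\sum_iY_{li}^2 .
\]
It is therefore enough to bound the norms of the rows. A row indexed by $F$ has at most two nonzero entries, each of modulus at most $2$. A row indexed by $l\in A$ has squared norm $\lesssim\sum_a\omega_a(l)^2\lesssim1$, by \eqref{omega}. Hence $\|Y\|\lesssim1$.

{\bf Step 2: The coordinates in $F$}. For each $j\in F_a$, some combination of the columns of the group $a$, with coefficients $\lesssim1$, agrees with $e_j$ on $F$.

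This is clear if $e_j$ is a pin. If $j$ is a port, delete the edge $j$ from the tree, and add up the vectors in the component that contains the junction of $j$. The sum has the entry $g(j)$ at $j$ and vanishes at every other port. Cancel its remaining entries in $F$ with pins, and divide by $g(j)$. Since $|g(j)|\ge\theta$, all coefficients have modulus at most $2/\theta$.

{\bf Step 3: The coordinates in $A$}. The map $q\mapsto\hat q$ is linear on the span of the group $a$ and fixes $x_a$. So \eqref{sum} expresses $x_a$ as a combination of the columns of that group, with coefficients of modulus at most $2$.

Let $x\in E$. The groups are disjoint and have size $\lesssim1$. Step 2 therefore gives a vector $c$ with $\|c\|_2\lesssim\|x\|_2$ such that $Yc$ agrees with $x$ on $F$. By Step 1, the vector $x-Yc\in E\cap\R^A$ has norm $\lesssim\|x\|_2$. Expand it in the basis $x_1,\dots,x_{m-k}$, and then expand each $x_a$ in its group. This gives $x-Yc=Yc'$ with $\|c'\|_2\lesssim\|x\|_2$.

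Thus $Y$ is a good basis, and $\kappa_{k+2}(n,k)\le(2k)^C$.

\subsection{A lower bound on $\kappa_{k+1}(n,k)$}

Now put $m=n-k+1$. For $\Lambda>1$, define $E_\Lambda\subset\R^n$ by the $k$ independent equations
\[
\sum_{j=1}^mx(j)=0,\qquad x(m+l)=\Lambda^{-mk}\sum_{j=1}^m\Lambda^{jl}x(j)\quad(1\le l<k).
\]

{\bf Step 1: Sparse vectors of $E_\Lambda$}. Let $x\in E_\Lambda$ be a $(k+1)$-sparse unit vector. Its last $k-1$ entries tend to $0$ as $\Lambda\to\infty$. Let $j_1<\dots<j_s$ be the positions of its nonzero entries among the first $m$, so that $s\ge2$. At least $s-2$ of the last $k-1$ entries vanish. Hence there are exponents $0=l_1<\dots<l_{s-1}$ with
\[
\sum_{i=1}^s\Lambda^{l_aj_i}x(j_i)=0\qquad(1\le a<s).
\]
By the rearrangement inequality, the minor of this system which omits the $i$th column is a monic polynomial in $\Lambda$ of degree
\[
\sum_{a<i}l_aj_a+\sum_{a\ge i}l_aj_{a+1}.
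\]
Since $l_1=0$, this degree is the same for $i=1$ and $i=2$, and it is smaller for $i\ge3$. By Cramer's rule, $x=\pm(e_{j_1}-e_{j_2})/\sqrt2+o(1)$ as $\Lambda\to\infty$. The error is uniform, because there are only finitely many supports.

{\bf Step 2: Reduction to a tree}. Suppose that, for arbitrarily large $\Lambda$, some $Y_\Lambda\in\mathcal B_{k+1}(E_\Lambda)$ has its singular values in $[1,\kappa]$. Pass to a subsequential limit $Y$ and delete its last $k-1$ rows, which are zero. By Step 1, the columns of $Y$ are $m-1$ independent vectors of the form $w(e_j-e_{j'})$. They are thus the weighted edges of a tree on $\{1,\dots,m\}$, and $YY^t\succeq I-\one\one^t/m$.

Take a vertex $j_0$ whose removal leaves components of size at most $m/2$. If $S$ is such a component and $w_S$ is the weight of the edge joining it to $j_0$, then
\[
w_S^2=\|Y^t\one_S\|_2^2\ge|S|\Big(1-\frac{|S|}{m}\Big)\ge\frac{|S|}{2}.
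\]
Summing over the components, we get $\kappa^2\ge\|Y^te_{j_0}\|_2^2\ge(n-k)/2$. Consequently, $\kappa_{k+1}(E_\Lambda)\ge\frac12\sqrt{n-k}$ for all large $\Lambda$. \qed

\begin{rem}\label{epsrem}
Let $Y\in\mathcal B_d(\one^\perp)$ have its singular values in $[1-\epsilon,1+\epsilon]$, and put $H=I-YY^t$. Then $H\one=\one$ and $\|H\|_F^2\le1+9\epsilon^2n$, and $H$ has at most $nd^2$ nonzero entries. Applying the Cauchy--Schwarz inequality to $\one^tH\one=n$ gives
\[
d^2\ge\frac{n}{1+9\epsilon^2n}.
\]
So a bound on the sparsity in Theorem \ref{isom} that holds for all $n$ must be at least $1/(3\epsilon)$, already for $k=1$.
\end{rem}

\section{Proof of Corollary \ref{index}}

\subsection{Constructing one matrix for all hyperplanes}

Let $d=\lceil7\cdot10^5/\epsilon^2\rceil$ and $\delta=\epsilon/(16n^{3/2})$. Let $\mathcal N$ be the set of $d$-sparse vectors with entries in $\delta\mathbb Z\cap[-1,1]$. For each $g\in\mathcal N$ and each $j\le n$, fix a two-dimensional subspace containing $g$ and $e_j$. The number $T$ of these planes is at most $n(3n/\delta)^d$. For a suitable $C$, we thus have $\lceil8\sqrt n/\epsilon\rceil T\le K$.

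Let $p\ge K$ and $L=\lfloor p/T\rfloor$, so that $L\ge8\sqrt n/\epsilon$. In each plane, take unit vectors on $L$ equally spaced lines. These vectors, completed by arbitrary unit vectors, are the $p$ columns of $X$.

Let $0<\|v\|_2\le1$. Apply Theorem \ref{isom} to $v^\perp$ with accuracy $\epsilon/10$, and normalize the columns. We get $d$-sparse unit vectors $y_1,\dots,y_{n-1}\in v^\perp$ whose singular values lie in $[1-\epsilon/4,1+\epsilon/4]$. Round each $y_i$ to a vector $g_i\in\mathcal N$ with $\|g_i-y_i\|_1\le n\delta$. Choose $j$ with $|v(j)|=\|v\|_\infty$, and set
\[
g_i'=g_i-\frac{\la g_i,v\ra}{v(j)}\,e_j .
\]
This vector is orthogonal to $v$ and lies in one of our planes, and $\|g_i'-y_i\|_2\le2n\delta$. Its normalization is therefore within $\epsilon/(4\sqrt n)$ of $y_i$. Up to sign, some column of $X$ is within $\pi/(2L)\le\epsilon/(4\sqrt n)$ of that normalization.

After changing signs, the $n-1$ columns so chosen differ from $y_1,\dots,y_{n-1}$ by at most $\epsilon/2$ in Frobenius norm. They are thus distinct, and they form a submatrix $X_I$ with singular values in $[1-\epsilon,1+\epsilon]$. Finally,
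\[
\|X_I^tv\|_\infty\le\frac{\pi}{2L}\le\frac{\pi T}{p}\le\frac Kp .
\]
This proves (1).

\subsection{A lower bound for all matrices}

We use Bang's argument \cite{Bang}. Choose signs $\eta_j$ maximizing the norm of $w=\sum_j\eta_jX_j$. Changing a single sign shows that $\eta_j\la X_j,w\ra\ge1$ for every $j$. Since $\|w\|_2\le\sqrt p\,\|X\|$, we obtain
\begin{equation}\label{bang}
\gamma_{s,\rho}(X)\ge\frac1{\sqrt p\,\|X\|}\ge\frac1p\qquad(s\ge1).
\end{equation}
This proves (2).

\begin{rem}
For i.i.d.\ uniform columns and $p\ge n$, one has $\|X\|\le C\sqrt{p/n}$ with high probability. Then \eqref{bang} gives $\gamma_{s,\rho}(X)\ge c\sqrt n/p$. The bound $80\log(p)/p$ stated in \cite{Chr} therefore cannot hold when $\sqrt n$ is much larger than $\log p$. We use only the definition of the index from that paper.
\end{rem}

\subsection{Random matrices}

Fix $n-1$ columns, in some order. If their smallest singular value is at least $\rho$, then each of them is at distance at least $\rho$ from the span of its predecessors.

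For at least $\lfloor\rho^2n/4\rfloor-1\ge\rho^2n/8$ of the columns, this span almost surely has codimension at most $\rho^2n/4$. Conditionally on the predecessors, the distance is then a $1$-Lipschitz function on the sphere with mean at most $\rho/2$. Such a function exceeds its mean by $u$ with probability at most $e^{-(n-1)u^2/2}$ \cite{Led}. Take $u=\rho/2$ and multiply the conditional probabilities. The fixed columns have smallest singular value at least $\rho$ with probability at most $e^{-\rho^4n(n-1)/64}$. A union bound over at most $p^{n-1}$ subsets proves (3). \qed

\appendix

\section{Proof of Lemma \ref{sparsify}}

The proof combines Maurey's sampling argument \cite{Pis} with the upper barrier of Batson, Spielman and Srivastava \cite{BSS}. To preserve the constraints, we use the dual set spectral--Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail.

\begin{prop}[\cite{BDM}]\label{dual}
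Let $v_1,\dots,v_m\in\R^k$ satisfy $\sum_jv_jv_j^t=I$, let $q_1,\dots,q_m\ge0$, and let $r$ be an integer with $k<r\le m$. There are weights $w_j\ge0$, at most $r$ of them nonzero, such that
\[
\sum_jw_jv_jv_j^t\succeq\big(1-\sqrt{k/r}\big)^2I,\qquad\sum_jw_jq_j\le\sum_jq_j .
\]
They can be computed deterministically in polynomial time.
\end{prop}

{\bf Step 1: One column}. Let $Q\succeq0$ be an $m\times m$ matrix and let $a\in\R^m$. We claim that some $(d+4k)$-sparse vector $b$ satisfies
\begin{equation}\label{onecol}
V^tb=V^ta,\qquad(b-a)^tQ(b-a)\le\frac{9\|a\|_2^2}{d}\tr Q .
\end{equation}
We may assume that $a\ne0$.

Apply Proposition \ref{dual} to the rows of $V$, with $q_j=Q_{jj}$ and $r=4k$. If $4k>m$, take all weights equal to $1$ instead. Let $\Omega$ be the diagonal matrix of the weights, and put
\[
S=V^t\Omega V\succeq\tfrac14I,\qquad G=\Omega VS^{-1}.
\]
Then $V^tG=I$, and $G$ has at most $4k$ nonzero rows. Since $\Omega^{1/2}VS^{-1}V^t\Omega^{1/2}$ is an orthogonal projection,
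\[
GG^t\preceq4\,\Omega VS^{-1}V^t\Omega\preceq4\,\Omega .
\]
Hence $\|Q^{1/2}G\|_F^2\le4\sum_jw_jQ_{jj}\le4\tr Q$. The matrix $T=I-GV^t$ therefore satisfies $\|Q^{1/2}T\|_F^2\le9\tr Q$. If $k=0$, simply take $T=I$.

Let $\xi$ be the random vector equal to $\|a\|_2^2\,e_j/a(j)$ with probability $a(j)^2/\|a\|_2^2$. Then $\mathbb E\xi=a$ and $\mathbb E\xi\xi^t\preceq\|a\|_2^2I$. The average $c$ of $d$ independent copies of $\xi$ is $d$-sparse, and
\[
\mathbb E\,\|Q^{1/2}T(c-a)\|_2^2\le\frac{\|a\|_2^2}{d}\|Q^{1/2}T\|_F^2\le\frac{9\|a\|_2^2}{d}\tr Q .
\]
The conditional expectations of this quadratic function are explicit. By fixing the $d$ samples one at a time, we find in polynomial time an outcome $c$ that satisfies the same bound. The vector
\[
b=a+T(c-a)=c-GV^t(c-a)
\]
is then $(d+4k)$-sparse and satisfies \eqref{onecol}.

{\bf Step 2: All columns}. We may assume that $\alpha>0$. Put $\delta=18\alpha^2/d$ and $u_i=(m+i)\delta$, and write $\Phi_u(H)=\tr(uI-H)^{-1}$. We replace the columns $a_1,\dots,a_N$ of $M$ successively by sparse vectors $b_i=a_i+z_i$, in such a way that $H_i=\sum_{l\le i}z_lz_l^t$ satisfies
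\begin{equation}\label{inv}
H_i\prec u_iI,\qquad\Phi_{u_i}(H_i)\le1/\delta .
\end{equation}
This holds for $i=0$. Suppose that it holds for some $i<N$, and set
\[
R=(u_{i+1}I-H_i)^{-1},\qquad\phi=\Phi_{u_i}(H_i)-\Phi_{u_{i+1}}(H_i),\qquad Q=\frac{R^2}{\phi}+R .
\]
We have $\phi=\delta\tr\big((u_iI-H_i)^{-1}R\big)\ge\delta\tr R^2$ and $\tr R\le1/\delta$. Hence $\tr Q\le2/\delta$.

Apply \eqref{onecol} to $a_{i+1}$. The error $z=z_{i+1}$ satisfies $z^tQz\le18\alpha^2/(d\delta)=1$. In particular $z^tRz<1$, so that $H_{i+1}\prec u_{i+1}I$. By the Sherman--Morrison formula,
\[
\Phi_{u_{i+1}}(H_{i+1})=\Phi_{u_{i+1}}(H_i)+\frac{z^tR^2z}{1-z^tRz}
\le\Phi_{u_{i+1}}(H_i)+\phi=\Phi_{u_i}(H_i).
\]
This proves \eqref{inv} for $i+1$.

The matrix $\tilde M$ with columns $b_1,\dots,b_N$ satisfies $V^t\tilde M=V^tM$ and
\[
\|\tilde M-M\|^2=\|H_N\|<(m+N)\delta=\frac{18\,\alpha^2(m+N)}{d}.
\]
Each of the $N$ steps takes polynomial time, and the proof is complete. \qed

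\end{document}
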